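# On the Fixed Points of Median-Based Clustering in Blind Source Separation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Theis, Puntonet, and Lang state that, for two mixtures of any number of independent symmetric sources, the mixing directions form a fixed point of median-based clustering. We show that this theorem cannot be proved at full strength, because it is false for every number of sources greater than two. For two sources, we give a three-sentence proof that needs neither densities nor independence. For three identically distributed Laplacian sources, we compute the defect exactly. We also show that no other angular update rule restores the theorem. For any number of sources, we prove an exact version for equally spaced directions and identically distributed sources, and an approximate version for sparse sources.**

***Index Terms*—Blind source separation (BSS), geometric independent component analysis (ICA), median.**

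BLIND mixing model recovery (BMMR) asks for the matrix $\mathbf A$ in $\mathbf x=\mathbf A\mathbf s$, up to permutation and scaling of its columns, when only the $m$-dimensional mixture $\mathbf x$ of the $n$ independent sources is observed. For non-Gaussian sources, the answer is unique even in the *overcomplete* case $n>m$ [1], and for sparse sources it is often sought by clustering the directions of the samples [2]. The geometric approach goes back to Puntonet and Prieto [3]. Theis, Jung, Puntonet, and Lang [4] analyzed its fixed points in the complete case, and it was extended to overcomplete mixtures in [5].

The main theorem of Theis, Puntonet, and Lang [6, Theorem 1.3] asserts that, for $m=2$ and arbitrary $n$, some fixed point of the geometric algorithm solves BMMR. We prove that, whatever the matrix, this holds for all permitted sources *if and only if $n=2$* (Theorem 1.5). The statement for $n=2$ is due to [4], and the symmetry behind it is also used in [6]. Our contribution to that case is a shorter proof than the one in [6], under weaker hypotheses (the full text of [4] was not available to us for comparison). For $n\ge3$, we know of no earlier counterexample. Section II gives additional assumptions under which the overcomplete claim can be recovered.

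## I. Fixed Points of Geometric Matrix Recovery

We work in the setting of [6, Theorem 1.3]. Let $m=2$ and $n\ge2$. Put $\boldsymbol\xi(\varphi):=(\cos\varphi,\sin\varphi)^\top$, and let $\mathbf A$ have the columns $\mathbf a_i=\boldsymbol\xi(\alpha_i)$, where $0\le\alpha_1<\dots<\alpha_n<\pi$. Call $\mathbf s$ *admissible* if its components are independent and have even densities. For $\mathbf v\ne\mathbf 0$, let $\theta(\mathbf v)$ be the angle of the line $\mathbb R\mathbf v$. It is a point of the circle $\mathbb T:=\mathbb R/\pi\mathbb Z$, whose distance we denote by $d$. For admissible sources, $\mathbf x$ has a density, so $y:=\theta(\mathbf x)$ has no atoms.

The algorithm maintains distinct *neurons* $\omega_1,\dots,\omega_n\in\mathbb T$. The *receptive field* of $\omega_i$ is the open arc of angles closer to $\omega_i$ than to any other neuron. Removing $\omega_i$ splits it into a counterclockwise part $F_i^+$ and a clockwise part $F_i^-$. A sample in $F_i^\pm$ moves $\omega_i$ by $\pm\eta$, where $\eta>0$ is the learning rate. The expected step is therefore $\eta$ times the *drift*

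$$D_i(\boldsymbol\omega):=P(y\in F_i^+)-P(y\in F_i^-).$$

As in [6], $\boldsymbol\omega$ is a *fixed point* if all expected steps vanish, that is, if each neuron is a median of $y$ on its field. Let $\Phi$ be the set of fixed points.

The matrix $(\boldsymbol\xi(\omega_1)\ \dots\ \boldsymbol\xi(\omega_n))$ solves BMMR exactly when $\boldsymbol\omega$ is a permutation of $\boldsymbol\alpha:=(\alpha_1,\dots,\alpha_n)$. Since $\Phi$ is invariant under permutations, [6, Theorem 1.3] is the assertion that

$$D_1(\boldsymbol\alpha)=\dots=D_n(\boldsymbol\alpha)=0 \tag{1}$$

for every $\mathbf A$ and every admissible $\mathbf s$. In the rest of this section, all fields are taken at $\boldsymbol\omega=\boldsymbol\alpha$.

### A. The Complete Case

*Lemma 1.1:* If $n=2$, then (1) holds.

*Proof:* The fields are bounded by the lines through $\mathbf a_1\pm\mathbf a_2$, because the diagonals of a rhombus bisect its angles. So the angle of $s_1\mathbf a_1+s_2\mathbf a_2$ lies in one part of the field of $\alpha_1$ exactly when $0<s_2/s_1<1$, and in the other exactly when $-1<s_2/s_1<0$; for $\alpha_2$, read $s_1/s_2$. Replacing $s_2$ by $-s_2$ exchanges these two events and preserves the law of $\mathbf s$. ∎

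The argument in [6] computes the density of $y$, translates fixed points into medians, and changes variables in an integral. None of these steps is needed. The only property of the sources used above is that $(s_1,s_2)$ and $(s_1,-s_2)$ have the same law. They may thus be dependent or discrete, provided that zero samples and ties cause no step.

### B. The Overcomplete Case

For $n\ge3$, the proof of [6, Lemma 1.2] fails at the following step. Let $K$ be the cone of mixtures with angle in $F_1^-$. That proof treats $\{\mathbf s:\mathbf A\mathbf s\in K\}$ as the product of a cone in the $(s_1,s_2)$-plane with $\mathbb R^{n-2}$. Membership in this set would then not depend on $s_3$. But as $s_3\to\infty$, the angle of $\mathbf A\mathbf s$ tends to $\alpha_3$ and so leaves the field of $\alpha_1$. We now show that the conclusion fails as well.

*1) Identically Distributed Sources:* A close neighbor can make one part of a field arbitrarily unlikely while the other part keeps its mass.

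*Lemma 1.2:* Let $n\ge3$, and let $\mathbf s$ be any admissible vector with identically distributed components. Then $D_2(\boldsymbol\alpha)<0$ for some $\mathbf A$.

*Proof:* For small $\varepsilon>0$, take $\alpha_1=0$ and $\alpha_j=\pi/2+(j-2)\varepsilon$ for $j\ge2$. Then

$$F_2^-=(\pi/4,\ \pi/2),\qquad F_2^+=(\pi/2,\ \pi/2+\varepsilon/2).$$

As $\varepsilon\to0$, the mixture tends to $(s_1,s_2+\dots+s_n)^\top$, whose angle is almost surely neither $\pi/4$ nor $\pi/2$. By dominated convergence, $P(y\in F_2^+)\to0$, whereas

$$\begin{aligned}P(y\in F_2^-)&\to2P(0<s_1<s_2+\dots+s_n)\\&\ge2P(0<s_1<s_2)\,P(s_3+\dots+s_n>0)=\tfrac18 .\end{aligned}$$

Hence $D_2(\boldsymbol\alpha)<0$ for all small $\varepsilon$. ∎

*2) Laplacian Sources:* The failure is not confined to nearly parallel columns. For a standard super-Gaussian source model, the drift has a closed form.

*Lemma 1.3:* Let $n=3$, and let each source have density $e^{-|s|}/2$. Define the positive numbers

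$$p:=\det(\mathbf a_1,\mathbf a_2),\quad q:=\det(\mathbf a_2,\mathbf a_3),\quad r:=\det(\mathbf a_1,\mathbf a_3)$$

and $\sigma:=p+q+r$. Then

$$D_2(\boldsymbol\alpha)=(q-p)\left(\frac1{2(p+q)}-\frac1{4\sigma}-\frac r{4\sigma^2}\right). \tag{2}$$

Moreover, (1) holds if and only if the three directions are spaced by $\pi/3$.

*Proof:* We have $y\in F_2^+$ exactly when $\mathbf x$ or $-\mathbf x$ lies in the open cone spanned by $\mathbf a_2$ and $\mathbf a_2+\mathbf a_3$. This cone is given by $\det(\mathbf a_2,\mathbf x)>0$ and $\det(\mathbf x,\mathbf a_2+\mathbf a_3)>0$, that is, by

$$ps_1<qs_3<(p+r)s_1+qs_2. \tag{3}$$

Put $\rho:=p/q$, $\kappa:=(p+r)/q$, and $h(t):=P(\rho t<s_3<\kappa t+s_2)$. For $t>0$, conditioning on $s_3=w$ gives

$$\begin{aligned}h(t)&=\int_{\rho t}^{\kappa t}\frac{e^{-w}}2\Big(1-\frac{e^{w-\kappa t}}2\Big)dw+\int_{\kappa t}^\infty\frac{e^{\kappa t-2w}}4\,dw\\&=\frac{e^{-\rho t}}2-\Big(\frac38+\frac{(\kappa-\rho)t}4\Big)e^{-\kappa t},\\[4pt] h(-t)&=\int_{-\rho t}^\infty\frac{e^{-|w|-w-\kappa t}}4\,dw=\Big(\frac18+\frac{\rho t}4\Big)e^{-\kappa t}.\end{aligned}$$

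By symmetry, $P(y\in F_2^+)=2E\,h(s_1)$, so

$$\begin{aligned}P(y\in F_2^+)&=\int_0^\infty e^{-t}\big(h(t)+h(-t)\big)\,dt\\&=\frac1{2(1+\rho)}-\frac1{4(1+\kappa)}+\frac{2\rho-\kappa}{4(1+\kappa)^2}\\&=\frac q{2(p+q)}-\frac q{4\sigma}+\frac{q(p-r)}{4\sigma^2}.\end{aligned}\tag{4}$$

The cone for $F_2^-$ is given by (3) with $p\leftrightarrow q$ and $s_1\leftrightarrow s_3$. Thus $P(y\in F_2^-)$ is (4) with $p$ and $q$ exchanged, and subtraction yields (2).

The second factor in (2) is positive because $p+q<\sigma$ and $r<\sigma$. So $D_2(\boldsymbol\alpha)=0$ if and only if $p=q$. Relabeling the columns as $(\mathbf a_2,\mathbf a_3,-\mathbf a_1)$ preserves the law of $\mathbf x$ and turns $(p,q,r)$ into $(q,r,p)$. Hence (1) is equivalent to $p=q=r$. These numbers are the sines of the three gaps between the directions. The gaps sum to $\pi$ and so are the angles of a triangle. By the law of sines, $p=q=r$ means that this triangle is equilateral. ∎

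In both lemmata, the field of $\alpha_2$ does not wrap around $0$. The counterexamples therefore remain valid if distances are measured in the interval $[0,\pi)$, as in the planar recursion of [6].

*3) Arbitrary Matrices and Update Rules:* One might try to restore the theorem by changing the fields or weighting the samples. This amounts to seeking an estimating function, in the sense of Amari and Cardoso [7], that depends on the angle $y$. The next lemma excludes this. Its proof is an instance of the classical completeness argument for exponential families [8, Sec. 4.3].

*Lemma 1.4:* Let $n\ge3$, fix $\mathbf A$, and let $f:\mathbb T\to\mathbb R$ be bounded and measurable. Suppose that $Ef(y)=0$ for all admissible sources with non-Gaussian components of finite variance. Then $f=0$ almost everywhere.

*Proof:* A centered Gaussian density is the $L^1$-limit of its convex combinations with a Laplacian density. So $Ef(y)=0$ also holds for centered Gaussian sources with arbitrary variances $v_j>0$. The mixture is then Gaussian with covariance $\sum_jv_j\mathbf a_j\mathbf a_j^\top$.

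A quadratic form on $\mathbb R^2$ that vanishes on three distinct lines is zero, so the $\mathbf a_j\mathbf a_j^\top$ span the symmetric $(2\times2)$-matrices. The covariances therefore fill an open set of positive definite matrices, and so do their inverses $\mathbf Q$. On the latter set,

$$\int_{\mathbb R^2}f(\theta(\mathbf x))\,e^{-\mathbf x^\top\mathbf Q\mathbf x/2}\,d\mathbf x=0 .$$

Differentiate repeatedly with respect to the three entries of $\mathbf Q$, which Gaussian decay permits. The integral remains zero when its integrand is multiplied by any product of $x_1^2$, $x_1x_2$, and $x_2^2$, hence by any homogeneous polynomial of even degree.

Now fix $\mathbf Q$, substitute $\mathbf x=\mathbf Q^{-1/2}\mathbf z$, and use the polynomials $(z_1\pm\mathrm iz_2)^{2k}$, $k\ge0$. In polar coordinates, this shows that all Fourier coefficients of $f\circ g$ on $\mathbb T$ vanish, where $g(\varphi):=\theta(\mathbf Q^{-1/2}\boldsymbol\xi(\varphi))$. Since $g$ is a diffeomorphism of $\mathbb T$, we get $f=0$ almost everywhere. ∎

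Thus, if a rule with bounded steps $\eta f_i(y;\boldsymbol\omega)$ has zero expected step at $\boldsymbol\alpha$ for all admissible sources, then it almost surely makes no step there. If this holds for all $\mathbf A$, the rule never moves.

We can now give the exact range of validity of [6, Theorem 1.3].

*Theorem 1.5:* Let $\mathbf A$ be any $(2\times n)$-matrix as above. The set $\Phi$ contains a solution of BMMR for every admissible $\mathbf s$ if and only if $n=2$. The same is true if the sources are required to be non-Gaussian with finite variance.

*Proof:* For $n=2$, use Lemma 1.1. For $n\ge3$, let $f$ equal $\pm1$ on $F_1^\pm$ and $0$ elsewhere. Lemma 1.4 gives non-Gaussian admissible sources of finite variance with $D_1(\boldsymbol\alpha)=Ef(y)\ne0$. ∎

## II. Overcomplete Recovery Under Additional Assumptions

### A. Equally Spaced Directions

The proof of Lemma 1.1 uses a reflection that preserves the law of $\mathbf x$ and exchanges the two parts of a field. Such reflections also exist in the following case.

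*Lemma 2.1:* Let the sources be admissible and identically distributed, and let $\alpha_j=\alpha_1+(j-1)\pi/n$. Then (1) holds.

*Proof:* The orthogonal reflection in the line $\mathbb R\mathbf a_i$ permutes the columns of $\mathbf A$ up to sign, so it preserves the law of $\mathbf x$. It also exchanges $F_i^+$ and $F_i^-$. ∎

By Lemma 1.3, equal spacing cannot be omitted.

### B. Sparse Sources

Clustering methods usually rely on samples in which a single source dominates [2], [9]. If such samples are frequent enough, a fixed point lies near $\boldsymbol\alpha$. We use the Poincaré–Miranda theorem [10]: a continuous map from a box $\prod_{i=1}^n[l_i,u_i]$ to $\mathbb R^n$ has a zero if, for each $i$, its $i$th component is nonnegative on the face $\omega_i=l_i$ and nonpositive on the face $\omega_i=u_i$.

*Theorem 2.2:* Let $\mathbf s$ be admissible, and let $0<4\delta\le\min_{i\ne j}d(\alpha_i,\alpha_j)$. Put

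$$c_i:=P(d(y,\alpha_i)<\delta),\qquad c_0:=1-\sum_{i=1}^nc_i.$$

If $c_i>c_0$ for $i=1,\dots,n$, then there is an $\boldsymbol\omega\in\Phi$ with $d(\omega_i,\alpha_i)<\delta$ for all $i$.

*Proof:* Let $\boldsymbol\omega$ range over the box $\prod_i[\alpha_i-\delta,\alpha_i+\delta]$. The neurons stay distinct and keep their cyclic order, and $y$ has no atoms, so the $D_i$ are continuous.

An angle at distance less than $\delta$ from $\alpha_j$ is at distance less than $2\delta$ from $\omega_j$, and more than $2\delta$ from every other neuron. It therefore lies in the field of $\omega_j$. On the face $\omega_i=\alpha_i-\delta$, it follows that $F_i^+$ contains $(\alpha_i-\delta,\alpha_i+\delta)$, while $F_i^-$ meets none of the arcs $(\alpha_j-\delta,\alpha_j+\delta)$. Hence $D_i\ge c_i-c_0>0$ on this face. Likewise, $D_i\le c_0-c_i<0$ on the opposite face. The Poincaré–Miranda theorem gives a common zero of the $D_i$, and the strict inequalities place it in the interior of the box. ∎

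Like [6, Theorem 1.3], this result concerns the existence of a fixed point and does not assert convergence to it.

## III. Examples

First, let three independent standard Laplacian sources be mixed by

$$\mathbf A=\frac15\begin{pmatrix}5&4&-3\\0&3&4\end{pmatrix}.$$

These sources are symmetric, unimodal, super-Gaussian, and of finite variance. Here $(p,q,r)=(3/5,\,1,\,4/5)$, and (4) gives

$$P(y\in F_2^+)=\frac{115}{576},\qquad P(y\in F_2^-)=\frac{75}{576}.$$

Thus $D_2(\boldsymbol\alpha)=5/72$, and no fixed point solves BMMR.

Second, fix any $n$ and $\mathbf A$, and let the sources be independent with the symmetric gamma density proportional to $|s|^{\gamma-1}e^{-|s|}$, where $0<\gamma\le1$. Let $\delta$ satisfy the separation condition of Theorem 2.2, and put $b:=(n-1)\gamma$ and $u:=\sin\delta/(1+\sin\delta)$. The ratio $\sum_{j\ne i}|s_j|\big/\sum_j|s_j|$ has the beta distribution with parameters $(b,\gamma)$. If it is less than $u$, then $|\mathbf x/s_i-\mathbf a_i|<\sin\delta$, so $d(y,\alpha_i)<\delta$. Since $(1-t)^{\gamma-1}\ge1$ on $(0,1)$,

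$$c_i\ge\frac{\Gamma(b+\gamma)}{\Gamma(b)\Gamma(\gamma)}\int_0^ut^{b-1}dt=\frac{u^b}n\cdot\frac{\Gamma(1+b+\gamma)}{\Gamma(1+b)\Gamma(1+\gamma)}\ge\frac{u^b}n .$$

The last step holds because $\log\Gamma(1+t)$ is convex and vanishes at $0$, and hence is superadditive. Consequently $c_0\le1-u^b$, and Theorem 2.2 applies as soon as $u^b>n/(n+1)$. For all sufficiently small $\gamma$, both this inequality and the separation condition hold with

$$\delta=2\left(\frac n{n+1}\right)^{1/((n-1)\gamma)},$$

because $\delta\to0$ and $u/\delta\to1$ as $\gamma\to0$. So, although the mixing directions need not form a fixed point, their distance from $\Phi$ is exponentially small in $1/\gamma$.
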